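\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\etr}{\mathrm{etr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}^\beta_m}
\title{Exact square roots for a singular beta $F$-matrix: nondifferentiability, and existence in the complex and quaternion cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}
Let $A$ and $B$ be independent beta-Wishart matrices of order $m\ge2$, with $B$ nonsingular, and let $T$ be a Borel map with $T(B)T(B)^*=B$. We call $T$ an exact square root if $F=T(B)^{-1}A(T(B)^{-1})^*$ has the standard beta $F$ distribution for every common covariance matrix of $A$ and $B$.
In the real, complex and quaternion cases, we prove that an exact square root cannot be differentiable at any point, even when $A$ has rank one.
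In the complex and quaternion cases, we construct a square root that is exact for all degrees of freedom.
In the real case, we obtain exactness after an arbitrarily small randomization, and we leave open whether it can be removed.
We also show that any given square root fails to produce a beta $F$ distribution, of any scale, for almost every pair of covariance matrices.

\section{Introduction}
A ratio of two Wishart matrices is made Hermitian by means of a square root of the denominator. The eigenvalues do not depend on this root, but the distribution of the matrix does.
For real Wishart matrices with a common covariance matrix $\Sigma$, Olkin and Rubin~\cite{OR} showed that a triangular root gives a distribution free of $\Sigma$. It differs from the matrix $F$ distribution by a factor involving principal minors.
The symmetric root gives the matrix $F$ distribution when $\Sigma=I_m$, but Davis~\cite{Davis} showed that the resulting distribution depends on $\Sigma$.
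Perlman~\cite{Perlman} obtained the matrix $F$ distribution for every $\Sigma$ by using a root of the sum of the two matrices.
General roots of the sum appear as division algorithms in characterizations of the Wishart distribution; see Ko{\l}odziejek~\cite{Kol}.

The singular real case was studied by Uhlig~\cite{Uhlig} and by D\'iaz-Garc\'ia and Guti\'errez-J\'aimez~\cite{DG}.
Shimizu and Hashiguchi~\cite{SH} treated the real, complex and quaternion cases $\beta=1,2,4$ together. For independent $A\sim W_m^\beta(n,\Sigma_1)$ and $B\sim W_m^\beta(p,\Sigma_2)$ with $p\ge m>n$, their Theorem~1 states that $F=B^{-1/2}AB^{-1/2}$ has density proportional to
\begin{align}\label{SH}
|Q|^{-(m-n-1)\beta/2-1}\,|I_m+\Sigma^{-1}F|^{-(n+p)\beta/2},
\end{align}
where $\Sigma=\Sigma_1\Sigma_2^{-1}$ and $Q$ is the diagonal matrix of nonzero eigenvalues.
The proof starts with a reduction to $\Sigma_1=I_m$. This reduction is legitimate for the eigenvalues, which are the main subject of that paper, but not for the matrix itself.
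One may therefore ask whether some other root of $B$ makes (\ref{SH}) valid, at least under the null hypothesis $\Sigma_1=\Sigma_2$. For $n=1$, the question is whether a normal vector can be studentized by its estimated covariance matrix so as to be exactly multivariate $t$. To our knowledge, it has been answered only for particular roots.

This paper considers all Borel roots.
Section~2 reduces the question to the invariance of a measure.
In Section~3, we prove for $m\ge2$ and $\beta=1,2,4$ that a root that is differentiable at even one point fails for almost every common covariance matrix. The obstruction is topological. We also prove that every root fails for almost every pair $(\Sigma_1,\Sigma_2)$.
In Section~4, for $\beta=2,4$, we construct a root for which (\ref{SH}) holds whenever $\Sigma_1$ and $\Sigma_2$ are proportional.
Section~5 contains partial results for $\beta=1$.

The situation resembles the Behrens--Fisher problem, where Linnik~\cite{Linnik} found irregular nonrandomized similar tests and excluded regular ones.
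Multiplying any root by an independent Haar matrix gives exactness at once, so the construction amounts to removing a randomization. The theorem of Dvoretzky, Wald and Wolfowitz~\cite{DWW} does this for finitely many constraints, whereas we have infinitely many. We use convex integration~\cite{Gromov}, with an energy increment argument like that of De Lellis and Sz\'ekelyhidi~\cite{DS}.

\section{Square roots and the invariant measure}
Let $\mathbb F_\beta=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. Throughout, $p\ge m\ge2$ and $n\ge1$ are integers, and $N=n+p$. The singular case is $n<m$, but we do not need this restriction.
We write $S^\beta(m)$ for the Hermitian matrices, $\cP$ for the positive definite ones, and $U_m^\beta$ for the unitary group over $\mathbb F_\beta$.
The symbol $\mathrm{tr}$ denotes the real part of the trace, $\|Z\|^2=\tr ZZ^*$, and $|B|$ is the product of the eigenvalues of $B$.

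The measure
\[
d\mu(B)=|B|^{-c}(dB),\qquad c=(m-1)\beta/2+1,
\]
on $\cP$ is invariant under $B\mapsto gBg^*$ for invertible $g$. The density of $W_m^\beta(p,\Sigma)$ with respect to $\mu$ is
\[
w_{p,\Sigma}(B)=\mathrm{const}\cdot|\Sigma|^{-p\beta/2}|B|^{p\beta/2}\,\etr\Bigl(-\frac\beta2\Sigma^{-1}B\Bigr).
\]
For $\Sigma>0$, the beta $F$ distribution $\cF(n,p,\Sigma)$ is the distribution of $YY^*$, where $Y\in\mathbb F_\beta^{m\times n}$ has the matricvariate $t$ density
\begin{align}\label{t}
C\,|\Sigma|^{-n\beta/2}\,|I_m+\Sigma^{-1}YY^*|^{-N\beta/2}.
\end{align}
For $n<m$, this is the distribution described by (\ref{SH}).

A \emph{square root} is a Borel map $T:\cP\to\mathbb F_\beta^{m\times m}$ with $T(B)T(B)^*=B$. Let $X\sim N^\beta_{m,n}(O,\Sigma_1\otimes I_n)$ and $B\sim W_m^\beta(p,\Sigma_2)$ be independent, and put
\[
A=XX^*,\qquad Y_T=T(B)^{-1}X,\qquad F_T=Y_TY_T^*.
\]
We say that $T$ is \emph{exact} for $(n,p)$ if $F_T\sim\cF(n,p,I_m)$ whenever $\Sigma_1=\Sigma_2$.

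The substitution $X=T(B)Y$ has Jacobian $|B|^{n\beta/2}$. Hence the density of $(B,Y_T)$ with respect to $d\mu(B)(dY)$ is
\begin{align}\label{joint}
C\Bigl(\frac{|\Sigma_2|}{|\Sigma_1|}\Bigr)^{n\beta/2}w_{N,\Sigma_2}(B)\,\etr\Bigl(-\frac\beta2\Sigma_1^{-1}T(B)FT(B)^*\Bigr),\qquad F=YY^*.
\end{align}
The constant is that of (\ref{t}), as one sees by taking $\Sigma_1=\Sigma_2=I_m$ and $T(B)=B^{1/2}$ and integrating over $B$. For $h\in\cP$, define
\[
\Phi_h:\cP\to\cP,\qquad \Phi_h(B)=T(B)\,h\,T(B)^*.
\]

\begin{lemma}\label{criterion}
A square root $T$ is exact for $(n,p)$ if and only if $\Phi_{I_m+F}$ preserves $\mu$ for every $F\ge0$ of rank at most $n$.
If $T$ is exact and $\Sigma_1=\Sigma_2$, then $Y_T$ has density (\ref{t}) with $\Sigma=I_m$ and is independent of $A+B$.
If $T$ is not exact, then $F_T\not\sim\cF(n,p,I_m)$ for almost every value of $\Sigma_1=\Sigma_2$.
\end{lemma}
\begin{proof}
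Let $\Sigma_1=\Sigma_2=\Sigma$. Since $|\Phi_h(B)|=|h||B|$, the density (\ref{joint}) equals
\begin{align}\label{null}
C\,|I_m+F|^{-N\beta/2}\,w_{N,\Sigma}(\Phi_{I_m+F}(B)).
\end{align}
Thus the density of $F_T$ with respect to $\cF(n,p,I_m)$ is
\[
D_\Sigma(F)=\int w_{N,\Sigma}\,d\mu_F,
\]
where $\mu_F$ is the image of $\mu$ under $\Phi_{I_m+F}$. By (\ref{joint}) and dominated convergence, $D_\Sigma$ is finite and continuous on $\{F\ge0\}$. So $F_T\sim\cF(n,p,I_m)$ if and only if $D_\Sigma(F)=1$ for all $F\ge0$ of rank at most $n$.

Fix $F$. By the uniqueness theorem for Laplace transforms, $D_\Sigma(F)=1$ for all $\Sigma$ if and only if $\mu_F=\mu$. Otherwise $D_\Sigma(F)\ne1$ for almost all $\Sigma$, because it is analytic in $\Sigma$. This proves the first and last assertions. The second follows from (\ref{null}) and $A+B=\Phi_{I_m+F_T}(B)$.
\end{proof}

\section{Obstructions to the beta $F$ distribution}
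We identify the projective space $\mathbb F_\beta P^{m-1}$ with the set of rank-one orthogonal projections. Splittings of its tangent bundle were studied by Glover, Homer and Stong~\cite{GHS}. We prove the case that we need, using standard facts on characteristic classes; see Milnor and Stasheff~\cite{MS}.

\begin{lemma}\label{split}
For $d\ge1$, the tangent bundle of $\mathbb F_\beta P^d$ is not the direct sum of two real subbundles of equal rank.
\end{lemma}
\begin{proof}
Suppose that it is $E_0\oplus E_1$, with both ranks equal to $\beta d/2$.

Let $d$ be odd. Then $\beta\ne1$, so the space is simply connected and the bundles are orientable. Their Euler classes vanish, because the integral cohomology is zero in degree $\beta d/2$. But the Euler characteristic is $d+1\ne0$, a contradiction.

Let $d$ be even. The mod $2$ cohomology ring is $(\mathbb Z/2)[x]/(x^{d+1})$, with $x$ of degree $\beta$. The tautological bundle and the tangent bundle have total Stiefel--Whitney classes $1+x$ and $(1+x)^{d+1}$, respectively.
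By Wu's formula, the first nonzero Stiefel--Whitney class of positive degree of any bundle has degree a power of two \cite[Problem~8-B]{MS}. So if $w(E)=1+x^j+\cdots$, then $(1+x)^j=1+x^j$, and adding $j$ tautological bundles to $E$ removes the term $x^j$. Repeating this shows that $w(E)$ lies in the multiplicative group generated by $1+x$. This group has order $q$, where $q$ is the power of two with $q/2\le d<q$.

Write $w(E_i)=(1+x)^{a_i}$ with $0\le a_i<q$. No power of $x$ above $d/2$ occurs in $w(E_i)$. If $a_i\ge q/2$, then $x^{q/2}$ would occur. Hence $a_i<q/2\le d$, so $x^{a_i}$ occurs and $a_i\le d/2$. Since $d$ and $q$ are even, we obtain $0\le a_0+a_1<d+1<q$. This contradicts $a_0+a_1\equiv d+1\pmod q$.
\end{proof}

\begin{theorem}\label{nodiff}
Let $\beta=1,2$ or $4$, $p\ge m\ge2$ and $n\ge1$. If a square root $T$ is differentiable at some point of $\cP$, then it is not exact for $(n,p)$. In fact, $F_T\not\sim\cF(n,p,I_m)$ for almost every common covariance matrix.
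\end{theorem}
\begin{proof}
By Lemma~\ref{criterion}, it suffices to prove the first assertion. Suppose that $T$ is exact and differentiable at $B_0$, and put $g=T(B_0)$. The root $B\mapsto g^{-1}T(gBg^*)$ also satisfies the criterion of Lemma~\ref{criterion}, so we may assume that $B_0=T(B_0)=I_m$. The derivative $\Gamma$ of $T$ at $I_m$ then satisfies
\begin{align}\label{gamma}
\Gamma(Z)+\Gamma(Z)^*=Z,\qquad Z\in S^\beta(m).
\end{align}

Let $P$ be a rank-one orthogonal projection. Put $V(B)=T(B)PT(B)^*$ and
\[
\Psi_t(B)=\Phi_{I_m+tP}(B)=B+tV(B),\qquad t>0.
\]
The derivative of $V$ at $I_m$ is $R_PZ=\Gamma(Z)P+P\Gamma(Z)^*$. The map $\Psi_t$ preserves $\mu$ and multiplies determinants by $1+t$. Therefore the Lebesgue measure satisfies
\begin{align}\label{vol}
\mathrm{Vol}(\Psi_t^{-1}E)=(1+t)^{-c}\,\mathrm{Vol}(E)
\end{align}
for all Borel sets $E\subset\cP$.

There is a constant $L$ with $\|V(B)-P\|\le L\|B-I_m\|$ on all of $\cP$. Near $I_m$ this follows from differentiability, and elsewhere from $0\le V(B)\le B$. For $t<1/(2L)$, the sets
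\[
E_r=\{Z\in S^\beta(m)\mid I_m+rZ>0,\ \|\Psi_t(I_m+rZ)-\Psi_t(I_m)\|<r\}
\]
thus lie in the ball of radius $2$. As $r\downarrow0$, their indicator functions converge almost everywhere to that of the ellipsoid $\{\|Z+tR_PZ\|<1\}$. By (\ref{vol}), $\mathrm{Vol}(E_r)$ is $(1+t)^{-c}$ times the volume of the unit ball when $r$ is small. It follows that
\begin{align}\label{det}
\det(\mathrm{id}+tR_P)=(1+t)^c\qquad\text{for all small }t>0.
\end{align}

The tangent space of $\mathbb F_\beta P^{m-1}$ at $P$ is
\[
\mathcal T_P=\{Z\in S^\beta(m)\mid PZP=O,\ (I_m-P)Z(I_m-P)=O\},
\]
and it has dimension $2e$, where $e=c-1$. By (\ref{gamma}), $R_PZ-PZP\in\mathcal T_P$ for every $Z$. So $R_P$ preserves $\mathcal T_P$ and induces a projection of rank one on the quotient. From (\ref{det}),
\[
\det(\mathrm{id}+tR_P|_{\mathcal T_P})=(1+t)^e.
\]
Hence $e$ is an integer, and $R_P|_{\mathcal T_P}$ has the eigenvalues $0$ and $1$, each with algebraic multiplicity $e$. Since $R_P$ is continuous in $P$, the kernels of $R_P^e$ and $(R_P-\mathrm{id})^e$ in $\mathcal T_P$ form complementary subbundles of rank $e$. This contradicts Lemma~\ref{split}.
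\end{proof}

For unrestricted $\Sigma_1$ and $\Sigma_2$, irregular roots do not help.

\begin{theorem}\label{unequal}
Let $\beta=1,2$ or $4$, $p\ge m\ge2$ and $n\ge1$. Fix any square root $T$ and any $\Sigma_2>0$. For almost every $\Sigma_1$, there is no $\Sigma>0$ such that $F_T\sim\cF(n,p,\Sigma)$.
\end{theorem}
\begin{proof}
In this proof, expectations are taken with $B\sim W_m^\beta(N,\Sigma_2)$. For $u\in\mathbb F_\beta^m$, put $V_u=T(B)uu^*T(B)^*$.
Suppose that $F_T\sim\cF(n,p,\Sigma)$, and let $\Theta=\Sigma_1^{-1}$. The density (\ref{t}) and the marginal density of $Y_T$ from (\ref{joint}) are continuous functions of $YY^*$, so they coincide. Evaluating them at $F=O$ and $F=tuu^*$ gives
\[
\mathrm E\exp\Bigl(-\frac{\beta t}2\tr\Theta V_u\Bigr)=(1+t\,u^*\Sigma^{-1}u)^{-N\beta/2},\qquad t\ge0.
\]
Consequently,
\begin{align}\label{moment}
\mathrm E(\tr\Theta V_u)^2=\Bigl(1+\frac2{N\beta}\Bigr)(\mathrm E\,\tr\Theta V_u)^2\qquad\text{for all }u.
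\end{align}
These are polynomial equations in $\Theta$ that do not involve $\Sigma$. Their solution set is either null or all of $S^\beta(m)$. In the latter case, we apply (\ref{moment}) to a basis of the orthogonal complement of $\mathrm EV_u$ and find that $V_u$ is almost surely a multiple of $\mathrm EV_u$. Then $B=V_{e_1}+\cdots+V_{e_m}$, where $e_1,\dots,e_m$ is the standard basis, lies almost surely in a fixed subspace of dimension at most $m$. This is impossible, since $B$ has a density and $\dim S^\beta(m)>m$.
\end{proof}

\section{Construction of an exact square root}
We start from the Haar randomized root and concentrate its conditional distribution step by step, keeping exactness at each step. The lemmas of this section hold for $\beta=1,2,4$.

Let $G=SL_m(\mathbb F_\beta)$ for $\beta=2,4$, and let $G$ be the group of real matrices with determinant $\pm1$ for $\beta=1$. Put
\[
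K=G\cap U_m^\beta,\quad \cP_1=\{B\in\cP\mid|B|=1\},\quad \mathfrak p=\{\xi\in S^\beta(m)\mid\tr\xi=0\}.
\]
We call $\xi\in\mathfrak p$ \emph{regular} if its eigenvalues are distinct. Under $(t,B)\mapsto tB$, the measure $\mu$ is the product of $dt/t$ and a $G$-invariant measure $\mu_1$ on $\cP_1$. Each $g\in G$ is uniquely $B^{1/2}k$ with $B\in\cP_1$ and $k\in K$, and we write $f(g)=f(B,k)$. If $dk$ is the Haar probability measure on $K$, then $dg=d\mu_1(B)\,dk$ is a left and right Haar measure on $G$. Functions on $\cP_1$ are identified with right $K$-invariant functions on $G$.

Let $\mathcal N$ be the space of real functions $f\in C_c(G)$ such that
\[
\int_G f(g)\,\phi(ghg^*)\,dg=0\qquad\text{for all }h\in\cP_1,\ \phi\in C(\cP_1).
\]
Let $\mathcal R$ be the set of strictly positive functions $\rho=1+f$ with $f\in\mathcal N$. By right invariance of $dg$, each $\rho\in\mathcal R$ satisfies
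\begin{align}\label{rand}
\int_G\rho(g)\,\phi(ghg^*)\,dg=\int_{\cP_1}\phi\,d\mu_1\qquad\text{for all }h\in\cP_1,\ \phi\in C_c(\cP_1).
\end{align}
The case $h=I_m$ shows that $\rho(B,\cdot)$ is a probability density on $K$. Thus (\ref{rand}) is the criterion of Lemma~\ref{criterion} for the randomized root $B^{1/2}k$.

The group $K$ acts on complex-valued polynomials on $\mathfrak p$ by $(kq)(\xi)=q(k^*\xi k)$. The invariant polynomials are generated by $\tr\xi^2,\dots,\tr\xi^m$. We use the following result of Kostant and Rallis~\cite{KR}, in which $\mathcal H$ is the space of harmonic polynomials.

\begin{lemma}\label{KR}
There is a graded $K$-stable space $\mathcal H$ of polynomials on $\mathfrak p$ with the following properties. Every polynomial is a finite sum of products of an element of $\mathcal H$ and an invariant polynomial. If $\xi$ is regular, $q\in\mathcal H$ and $q(k^*\xi k)=0$ for all $k\in K$, then $q=0$.
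\end{lemma}

In particular, $\mathcal H$ embeds in $C(K)$, so each irreducible representation of $K$ has finite multiplicity in $\mathcal H$.

A \emph{polynomial density} is a probability density on $K$ that is a polynomial in the real coordinates of $k$. Two such densities $\eta$ and $\eta'$ are \emph{compatible} if $\eta'(k)=\eta(s^{-1}k)$ for some $s\in K$ that commutes with a regular element of $\mathfrak p$. The next lemma allows mass to be exchanged between compatible densities. The adjugate in its proof plays the same role as in the constant-coefficient potentials of Rai\c t\u a~\cite{Raita}.

\begin{lemma}\label{wave}
Let $\eta,\eta'$ be compatible polynomial densities and put $\zeta=\eta-\eta'$. Let $a\in C_c(\cP_1)$ with $0\le a\le1$, and let $\delta>0$. For all large integers $\ell$, there are $b_\ell\in C_c(\cP_1)$ and $f_\ell\in\mathcal N$ such that $f_\ell(B,k)=0$ for $B\notin\mathrm{supp}\,a$ and
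\[
|b_\ell|\le a,\qquad \sup_{B,k}|f_\ell(B,k)-b_\ell(B)\zeta(k)|<\delta.
\]
Moreover, $b_\ell\to0$ weak-$*$ in $L^\infty(\mu_1)$, and $\liminf\int b_\ell^2\,d\mu_1\ge\frac14\int a^2\,d\mu_1$.
\end{lemma}
\begin{proof}
\emph{Step 1: invariant operators.}
Let $\mathbb D$ be the algebra of $G$-invariant differential operators on $\cP_1$; see Helgason~\cite[Chapter~II]{Hel}. Each $D\in\mathbb D$ is induced by a bi-invariant differential operator on $G$ of no larger order. Indeed, the principal symbol of $D$ is a polynomial in the functions $\tr\xi^j$. The same expression defines an $\mathrm{Ad}(G)$-invariant polynomial on the Lie algebra of $G$. A multiple of its symmetrization is a bi-invariant operator that induces the principal symbol of $D$, and we continue by induction on the order. In particular, $\mathbb D$ is commutative.

For a polynomial $q$ on $\mathfrak p$ and $\phi\in C^\infty(\cP_1)$, define a function on $G$ by
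\[
(\partial_q\phi)(g)=q(\nabla_Z)\,\phi(ge^Zg^*)\big|_{Z=O},\qquad Z\in\mathfrak p.
\]
Then $\partial_q$ commutes with left translations, and
\begin{align}\label{equiv}
(\partial_q\phi)(gk)=(\partial_{kq}\phi)(g).
\end{align}
If $q'$ is invariant, then $\partial_{q'}\in\mathbb D$. The operator $\partial_q\partial_{q'}$ is determined by its value at $g=I_m$, so it equals $\partial_{q''}$ for a polynomial $q''$ with the same leading part as $qq'$. By Lemma~\ref{KR} and induction on the degree,
\begin{align}\label{span}
\text{every $\partial_q$ is a finite sum of operators $\partial_{\tilde q}D$ with $\tilde q\in\mathcal H$, $D\in\mathbb D$.}
\end{align}
The formal adjoint $\partial_q^*$ is a left-invariant differential operator on $G$ followed by integration over $k$.

\emph{Step 2: an operator with values in $\mathcal N$.}
Let $\Lambda$ be the finite set consisting of the trivial representation of $K$ and the irreducible representations in the span of the right translates of $\zeta$. Let $\mathcal E$ be the sum of the corresponding isotypic subspaces of $C_c^\infty(G)$ under right translation. Let $q_1,\dots,q_r$ be a homogeneous basis of the sum of the corresponding isotypic subspaces of $\mathcal H$. Put $d_i=\deg q_i$ and $d=d_1+\cdots+d_r$.

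We claim that $\Re f\in\mathcal N$ if $f\in\mathcal E$ and $\partial_{q_i}^*f=0$ for all $i$. By (\ref{equiv}), $f$ is orthogonal to $\partial_q\phi$ when $q$ lies in any other isotypic subspace of $\mathcal H$. By (\ref{span}), it is therefore orthogonal to every $\partial_q\phi$. For a polynomial $\phi$, the analytic function $Z\mapsto\int\overline{f(g)}\,\phi(ge^Zg^*)\,dg$ on $\mathfrak p$ then has zero Taylor series, so it vanishes. The claim follows from $e^{\mathfrak p}=\cP_1$ and polynomial approximation.

The matrix $M=(\partial_{q_i}^*\partial_{q_j})$ has entries in the commutative algebra $\mathbb D$. Its determinant $\Delta$ has order at most $2d$, and the entry $\widetilde M_{ij}$ of its adjugate has order at most $2d-d_i-d_j$. Let $z$ be a bi-invariant operator of order at most $2d$ that induces $\Delta$, and put
\[
\mathcal Lf=zf-\sum_{i,j=1}^r\partial_{q_i}\widetilde M_{ij}\,\partial_{q_j}^*f.
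\]
Since $z$ commutes with right translations, it preserves $\mathcal E$ and satisfies $\partial_{q_i}^*z=\Delta\,\partial_{q_i}^*$. Hence $\mathcal L$ preserves $\mathcal E$, and $\partial_{q_i}^*\mathcal L=0$ for all $i$. Thus $\Re\,\mathcal Lf\in\mathcal N$ for every $f\in\mathcal E$. Also, $\mathcal L$ does not enlarge supports in the variable $B$.

\emph{Step 3: oscillating functions.}
Let $\eta'(k)=\eta(s^{-1}k)$, where $s$ commutes with a regular $\xi_0$. Fix $B_0\in\cP_1$ and put $\psi(B)=\tr(B_0^{-1/2}\xi_0B_0^{-1/2}B)$. Let $\xi(B)\in\mathfrak p$ be the gradient of $Z\mapsto\psi(B^{1/2}e^ZB^{1/2})$ at $Z=O$, so that $\xi(B_0)=\xi_0$. Put $Q_j(B,k)=q_j(k^*\xi(B)k)$ and $\ii=\sqrt{-1}$. For $\alpha\in C_c^\infty(\cP_1)$, we have
\begin{align*}
\partial_{q_j}(\alpha e^{\ii\ell\psi})&=e^{\ii\ell\psi}\bigl\{(\ii\ell)^{d_j}\alpha\,Q_j+\cdots\bigr\},\\
\partial_{q_j}^*(\alpha e^{\ii\ell\psi}\zeta)&=e^{\ii\ell\psi}\Bigl\{(-\ii\ell)^{d_j}\alpha\int_K\overline{Q_j}\,\zeta\,dk+\cdots\Bigr\},
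\end{align*}
where the dots denote lower powers of $\ell$ with smooth coefficients. The second formula holds with any smooth function on $G$ in place of $\zeta$. Hence the coefficient of $\ell^{2d}$ in $e^{-\ii\ell\psi}\Delta e^{\ii\ell\psi}$ is the Gram determinant
\[
\gamma(B)=\det\Bigl(\int_K\overline{Q_i}\,Q_j\,dk\Bigr),
\]
and $\gamma(B_0)>0$ by Lemma~\ref{KR}. Since $z$ has order at most $2d$ and induces $\Delta$, the coefficient of $\ell^{2d}$ in $e^{-\ii\ell\psi}z(\alpha e^{\ii\ell\psi}\zeta)$ is $\alpha\gamma\zeta$. Therefore, uniformly on $G$,
\begin{align}\label{symbol}
\ell^{-2d}\mathcal L(\alpha e^{\ii\ell\psi}\zeta)=\alpha e^{\ii\ell\psi}\{\gamma(B)\zeta(k)-e(B,k)\}+O(\ell^{-1}).
\end{align}
Here $e$ does not depend on $\alpha$ or $\ell$. It is a combination, with continuous coefficients, of the integrals $\int_K\overline{Q_j}\zeta\,dk$. These integrals vanish at $B_0$, because $Q_j(B_0,sk)=Q_j(B_0,k)$.

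So $B_0$ has a neighborhood on which $d\psi\ne0$, $\gamma>0$ and $\sup_k|e|<\delta\gamma/2$. Let $a_0$ be smooth with compact support in this neighborhood, and let $0\le a_0\le1$. Take $\alpha=a_0/\gamma$ and the real part of (\ref{symbol}). For large $\ell$, this is an element of $\mathcal N$ whose uniform distance from $a_0\cos(\ell\psi)\zeta$ is less than $\delta$.

Cover $\mathrm{supp}\,a$ by finitely many such neighborhoods, with phases $\psi_i$. Choose smooth functions $0\le a_i\le a$ with disjoint compact supports in them, such that $\sum_i\int a_i^2\,d\mu_1\ge\frac12\int a^2\,d\mu_1$. Put $b_\ell=\sum_ia_i\cos(\ell\psi_i)$, and let $f_\ell$ be the sum of the corresponding elements of $\mathcal N$. By the Riemann--Lebesgue lemma, $b_\ell\to0$ weak-$*$ and $\int b_\ell^2\,d\mu_1\to\frac12\sum_i\int a_i^2\,d\mu_1$.
\end{proof}

Repeated exchanges put almost all of the weight on a single density.

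\begin{lemma}\label{pure}
Let $\eta_1,\dots,\eta_L$ be pairwise compatible polynomial densities. Suppose that $\rho\in\mathcal R$ and nonnegative functions $r\in C_c(G)$ and $w_i\in C_c(\cP_1)$ satisfy
\begin{align}\label{below}
\rho(B,k)>r(B,k)+\sum_{i=1}^Lw_i(B)\eta_i(k)\qquad\text{on }G.
\end{align}
Put $w=\sum_iw_i$. Let $u$ be locally integrable on $G$, and let $\varepsilon>0$. Then there are $\rho'\in\mathcal R$ and continuous functions $w_i'\ge0$ such that:
\begin{itemize}
\item[(i)] (\ref{below}) holds for $\rho'$ and $w_i'$, $\sum_iw_i'=w$, and $\rho'=\rho$ for $B\notin\mathrm{supp}\,w$;
\item[(ii)] $|\int_G(\rho'-\rho)u\,dg|<\varepsilon$;
\item[(iii)] $\int(w-\max_iw_i')\,d\mu_1<\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Integrating (\ref{below}) over $K$ gives $w\le1$. Let $\mathcal A$ be the set of tuples $(\rho',w_1',\dots,w_L')$ that satisfy (i) and (ii). It is nonempty, and the energy $\sum_i\int(w_i')^2d\mu_1$ is bounded on it.

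Take a tuple in $\mathcal A$ and indices $i\ne j$. The difference between the two sides of (\ref{below}) has a positive infimum, since it is continuous and equals $1$ outside a compact set. Apply Lemma~\ref{wave} to $\zeta=\eta_i-\eta_j$ and $a=\min(w_i',w_j')$, and replace
\[
(\rho',\,w_i',\,w_j')\quad\text{by}\quad(\rho'+f_\ell,\ w_i'+b_\ell,\ w_j'-b_\ell).
\]
If $\delta$ is small enough, the new tuple belongs to $\mathcal A$ for all large $\ell$. The energy increases by $2\int b_\ell^2\,d\mu_1+2\int b_\ell(w_i'-w_j')\,d\mu_1$, whose lower limit is at least $\frac12\int a^2\,d\mu_1$.

Hence a tuple whose energy is within $\tau$ of the supremum satisfies $\int\min(w_i',w_j')^2\,d\mu_1\le2\tau$ for all $i\ne j$. Now $w-\max_iw_i'\le\sum_{i<j}\min(w_i',w_j')$, and $w$ has compact support. So (iii) holds when $\tau$ is small.
\end{proof}

\begin{theorem}\label{exist}
Let $\beta=2$ or $4$, and let $m\ge2$. There is a square root $T$ that is exact for all $n\ge1$ and $p\ge m$. It satisfies $T(tB)=\sqrt t\,T(B)$ for $t>0$, and $\det T(B)>0$ if $\beta=2$.
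\end{theorem}
\begin{proof}
For $\beta=2,4$, every $s\in K$ can be written as $HDH^*$ with $H\in U_m^\beta$ and $D$ diagonal. It commutes with $H\xi H^*$ for every real diagonal $\xi$. Hence any two left translates of a polynomial density are compatible.

Fix a probability measure $\nu$ on $\cP_1$ with $0<d\nu/d\mu_1\le1$. We use the real inner product $\langle\cdot,\cdot\rangle_\nu$ of matrix-valued functions in $L^2(\nu)$. For $\rho\in\mathcal R$, put
\[
\bar\rho(B)=\int_Kk\,\rho(B,k)\,dk,\qquad
v(\rho)=\iint\|k-\bar\rho(B)\|^2\rho(B,k)\,dk\,d\nu=m-\|\bar\rho\|_\nu^2.
\]
We first show that for all $\rho\in\mathcal R$ and $0<\delta<1$ there is $\rho'\in\mathcal R$ with
\begin{align}\label{step}
v(\rho')\le14m\delta,\qquad|\langle\bar\rho'-\bar\rho,\bar\rho\rangle_\nu|<\delta.
\end{align}

The polynomial densities proportional to $(m+\tr k)^j$, $j=1,2,\dots$, form an approximate identity. Choose one of them, $\eta$, with $j$ large, so that in particular $\int\|k-I_m\|\eta(k)\,dk<\delta$. Then choose a fine finite partition of $K$ into Borel sets $K_i$, with points $k_i\in K_i$, and put $\eta_i(k)=\eta(k_i^{-1}k)$. Since $\rho-1\in C_c(G)$ and $\inf\rho>0$, these choices can be made so that
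\[
\sum_i\eta_i(k)\int_{K_i}\rho(B,k')\,dk'\le(1+\delta)\rho(B,k)\qquad\text{on }G.
\]
Take $\chi\in C_c(\cP_1)$ with $0\le\chi\le1$ and $\int\chi\,d\nu>1-\delta$. The weights
\[
w_i(B)=(1-\delta)\chi(B)\int_{K_i}\rho(B,k')\,dk'
\]
satisfy (\ref{below}) with $r=0$. Apply Lemma~\ref{pure} with $\varepsilon=\delta$ and $u(B,k)=\tr(k\bar\rho(B)^*)\,d\nu/d\mu_1$. Property (ii) is the second inequality in (\ref{step}), and (iii) gives $\int(1-\max_iw_i')\,d\nu\le3\delta$. For each $i$, the function $\rho'(B,\cdot)-w_i'(B)\eta_i$ is nonnegative and has integral $1-w_i'(B)$. Therefore
\[
m-\|\bar\rho'(B)\|^2\le2\sqrt m\,\|\bar\rho'(B)-k_i\|\le2\sqrt m\,\{\delta+2\sqrt m\,(1-w_i'(B))\}.
\]
Minimizing over $i$ and integrating proves (\ref{step}).

Starting from $\rho_0=1$, we use (\ref{step}) to choose $\rho_j\in\mathcal R$ with
\[
v(\rho_j)<4^{-j},\qquad|\langle\bar\rho_j-\bar\rho_{j-1},\bar\rho_{j-1}\rangle_\nu|<4^{-j},\qquad j\ge1.
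\]
Then
\[
\|\bar\rho_{j+1}-\bar\rho_j\|_\nu^2=v(\rho_j)-v(\rho_{j+1})-2\langle\bar\rho_{j+1}-\bar\rho_j,\bar\rho_j\rangle_\nu\le2\cdot4^{-j}.
\]
For almost every $B$, the means $\bar\rho_j(B)$ thus converge to a limit $\kappa(B)$. The variances of the measures $\rho_j(B,k)\,dk$ also tend to zero almost everywhere, because $\sum_jv(\rho_j)<\infty$. So these measures converge weakly to the point mass at $\kappa(B)$, and $\kappa(B)\in K$. Put $\kappa=I_m$ on the exceptional Borel null set.

For $\phi\in C_c(\cP_1)$ and $h\in\cP_1$, the function $g\mapsto\phi(ghg^*)$ is continuous with compact support. Dominated convergence in (\ref{rand}) gives
\[
\int_{\cP_1}\phi\bigl(B^{1/2}\kappa(B)\,h\,\kappa(B)^*B^{1/2}\bigr)\,d\mu_1(B)=\int_{\cP_1}\phi\,d\mu_1.
\]
Define $T(tB)=\sqrt t\,B^{1/2}\kappa(B)$ for $t>0$ and $B\in\cP_1$. For $h\in\cP_1$, the map $\Phi_h$ preserves $\mu_1$ on $\cP_1$, and $\Phi_{t'h}(tB)=tt'\,\Phi_h(B)$. Hence $\Phi_h$ preserves $\mu$ for every $h\in\cP$, and Lemma~\ref{criterion} completes the proof.
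\end{proof}

\begin{corollary}
Let $\beta=2$ or $4$, and let $T$ be the root in Theorem~\ref{exist}. If $p\ge m>n$ and $\Sigma_1=\sigma\Sigma_2$ with $\sigma>0$, then $F_T$ has the density (\ref{SH}) with $\Sigma=\Sigma_1\Sigma_2^{-1}$. If $\sigma=1$, then $F_T$ is also independent of $A+B$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{exist} and Lemma~\ref{criterion} to $A/\sigma$ and $B$.
\end{proof}

\section{The real case}
The proof of Theorem~\ref{exist} does not cover $\beta=1$, because an orthogonal matrix commutes with a regular symmetric matrix only if it is itself symmetric. The next theorem shows that the real case does behave differently. For $m=2$, an exact root with positive determinant exists over $\mathbb C$ but not over $\mathbb R$.

\begin{theorem}\label{two}
Let $\beta=1$ and $m=2$, and suppose that $T$ is exact for some $(n,p)$. In every nonempty open subset of $\cP$, the function $\det T$ takes each sign on a set of positive measure. In particular, $T$ is discontinuous at every point.
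\end{theorem}
\begin{proof}
Let $P$ be a rank-one orthogonal projection and let $\phi\in C_c^\infty(\cP)$. By Lemma~\ref{criterion}, $\int\phi(B+tT(B)PT(B)^\top)\,d\mu$ is constant for $t\ge0$. Differentiating at $t=0$ shows that the vector field $T(B)ZT(B)^\top$ has zero distributional divergence with respect to $\mu$ when $Z=P$. By linearity, the same holds for all symmetric $Z$.

Suppose that $\det T$ has one sign almost everywhere on a nonempty open set. Multiplying $T$ on the right by a fixed reflection if necessary, we may take this sign to be positive. Use the coordinates
\[
B=LL^\top,\qquad L=\sqrt{\frac\tau y}\begin{pmatrix}1&0\\x&y\end{pmatrix},\qquad d\mu=\frac{2\,d\tau\,dx\,dy}{\tau y^2},\qquad\tau,y>0.
\]
For $Z_1=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$ and $Z_2=\mathrm{diag}(-1,1)$, we have $LZ_1L^\top=y\,\partial B/\partial x$ and $LZ_2L^\top=y\,\partial B/\partial y$. Since $L^{-1}T$ is a rotation, the fields $TZ_1T^\top$ and $TZ_2T^\top$ are
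\[
y(\cos\theta\,\partial_x+\sin\theta\,\partial_y),\qquad y(-\sin\theta\,\partial_x+\cos\theta\,\partial_y)
\]
for a measurable function $\theta$. The two divergence equations are the Cauchy--Riemann equations in $(x,y)$ for $e^{-\ii\theta}/y$. By Fubini's theorem and Weyl's lemma, for some value of $\tau$ this function agrees almost everywhere on a disk with a holomorphic function. Its modulus is $1/y$, so $\log y$ would be harmonic, which is false.
\end{proof}

On the other hand, reflections are enough to make the randomization arbitrarily small in every dimension.

\begin{theorem}\label{small}
Let $\beta=1$, $p\ge m\ge2$ and $\varepsilon>0$. There are a square root $T$ and a random orthogonal matrix $H$ with the following properties. The conditional distribution of $H$ given $(X,B)$ depends only on $B$, and not on $n$ or the covariance matrices. For every $n\ge1$ and every $\Sigma_1=\Sigma_2$,
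\[
H^\top F_TH\sim\mathcal F_m^1(n,p,I_m),\qquad\mathrm E\|H-I_m\|^2<\varepsilon.
\]
\end{theorem}
\begin{proof}
Fix a relatively compact open set $\Omega\subset\cP_1$ and $0<\delta<1$. Choose a polynomial density $\eta$ on $K=O(m)$ with $\int\|k-I_m\|^2\eta(k)\,dk<\delta$.
For a reflection $s$, put $(\Pi_sf)(k)=\{f(k)+f(sk)\}/2$. These operators are orthogonal projections on the finite-dimensional subspace of $L^2(K)$ formed by the polynomials of degree at most $\deg\eta$. Reflections generate $K$, so there are finitely many $\Pi_s$ whose only common fixed vectors are the constants. Their product has norm less than one on the orthogonal complement of the constants. Taking a high power, we obtain reflections $s_1,\dots,s_J$ such that the densities
\[
\eta^{(j)}=\Pi_{s_{j+1}}\cdots\Pi_{s_J}\eta,\qquad0\le j\le J,
\]
satisfy $\eta^{(0)}\le1+\delta$ and $\eta^{(J)}=\eta$.

Take $\chi\in C_c(\Omega)$ with $0\le\chi\le1$ and $\int_\Omega(1-\chi)\,d\mu_1<\delta$, and start from the inequality $1>(1-\delta)\chi\eta^{(0)}$. The left translate of $\eta^{(j-1)}$ by $k_0$ is the average of the left translates of $\eta^{(j)}$ by $k_0$ and $k_0s_j$. These two are compatible, since $k_0s_jk_0^{-1}$ is a reflection. In round $j$, we split each term on the right-hand side in this way, and apply Lemma~\ref{pure} to its two halves, with $u=0$ and with the sum of the other terms as $r$. By (iii), each application lowers the integral of the largest weight by an arbitrarily small amount. After $J$ rounds, we have $\rho\in\mathcal R$, equal to $1$ for $B\notin\Omega$, such that
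\[
\rho(B,k)>\sum_iw_i(B)\eta(k_i^{-1}k),\qquad\int_\Omega(1-\max_iw_i)\,d\mu_1\le\delta\mu_1(\Omega)+2\delta.
\]
Let $\kappa(B)=k_i$, where $i$ is the first index that maximizes $w_i(B)$. Then
\[
\int_\Omega\int_K\|k-\kappa(B)\|^2\rho\,dk\,d\mu_1\le\delta\mu_1(\Omega)+4m\{\delta\mu_1(\Omega)+2\delta\},
\]
which tends to zero with $\delta$.

Now divide $\cP_1$, up to a null set, into countably many disjoint sets $\Omega$ of this kind, and add the corresponding functions $\rho-1$. Since $\int_K|\rho-1|\,dk\le2$, dominated convergence shows that the combined density $\rho$ satisfies (\ref{rand}). We can make $\iint\|k-\kappa(B)\|^2\rho\,dk\,d\mu_1$, taken over all of $\cP_1\times K$, as small as we wish.

For $B\in\cP$, put $B_1=B/|B|^{1/m}$ and $T(B)=B^{1/2}\kappa(B_1)$. Draw $k$ from $\rho(B_1,\cdot)$ and put $H=\kappa(B_1)^\top k$. When $\Sigma_1=\Sigma_2=\Sigma$, the joint density of $(B,k,H^\top Y_T)$ is $\rho(B_1,k)$ times the expression (\ref{null}) for the root $B^{1/2}k$. By (\ref{rand}), its integral over $(B,k)$ is (\ref{t}) with scale matrix $I_m$. This proves the first assertion.

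Finally, the density of $B_1$ with respect to $\mu_1$ is a constant, depending only on $m$ and $p$, times $(|\Sigma|^{1/m}\tr\Sigma^{-1}B_1)^{-mp/2}$. By the inequality of arithmetic and geometric means, it is bounded uniformly in $\Sigma$. This proves the second assertion.
\end{proof}

\section{Conclusion}
We examined how far the density (\ref{SH}) can be extended beyond $\Sigma_1=I_m$ by the choice of a square root of $B$, for $m\ge2$.
No root gives a beta $F$ distribution for all pairs of covariance matrices.
For a common covariance matrix, an exact root must be nowhere differentiable, and such a root exists for $\beta=2,4$. The construction is an existence proof and is not intended for computation.
We have not determined whether a continuous exact root exists for $\beta=2,4$, or whether a nonrandomized exact root exists for $\beta=1$.

\end{document}
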